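\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem*{standing}{Standing Assumption}

\title{Sharp Bernstein--von Mises Theorems for Conjugate Generalized Bayesian Inference in Discrete Intractable Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Log-ratio matching (LRM) gives a conjugate generalized posterior for discrete exponential families with an intractable normalization constant. On infinite domains, its Bernstein--von Mises theorem is known for subexponential data, polynomially growing log-ratios and a fixed learning rate. We remove all three restrictions. On any countable domain, the posterior is consistent and asymptotically Gaussian if and only if one observable statistic tends to zero, and this always happens for constant pseudo-counts. We then prove that bootstrap calibration of the learning rate gives nominal frequentist coverage under a square-root condition on rare states. For count data, we show that our conditions for consistency and for root-$n$ normality are necessary as well as sufficient. We also give a well-specified model that satisfies the earlier hypotheses and whose credible intervals have coverage tending to zero. Finally, we construct a conjugate LRM posterior that merges in total variation with the exact Bayesian posterior in every well-specified regular discrete exponential family.
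\end{abstract}

\section{Introduction}

Many models for discrete data are specified only up to a normalization constant, a sum over a state space that is too large to enumerate. Bayesian inference for them is called \emph{doubly intractable}. Generalized Bayesian inference (Bissiri et al., 2016) offers a way around the difficulty, since the log-likelihood can be replaced by a loss in which the constant cancels. Matsubara et al.\ (2024) did this with the discrete Fisher divergence. Laplante et al.\ (2025) then introduced \emph{log-ratio matching} (LRM), whose loss is quadratic in the natural parameter of an exponential family. With a Gaussian prior, the resulting LRM-Bayes posterior is available in closed form.

The main guarantee for LRM-Bayes is Theorem 5.3 of Laplante et al.\ (2025), which gives almost sure consistency and a Bernstein--von Mises limit. On an infinite domain it requires subexponential data, together with polynomial bounds on both the true and the estimated log-ratios. It treats the learning rate as fixed, and its authors leave the data-driven case open. Its Gaussian limit is centered at the empirical minimizer, so it does not say whether credible sets contain the target.

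Later work on discrete unnormalized models has turned to other posteriors. Wang et al.\ (2026) obtain calibrated credible sets from an exponentially tilted empirical likelihood, sampled by Metropolis--Hastings. Sonobe et al.\ (2026) use a noise-contrastive loss, and recover the inverse Fisher information when the ratio of simulated to observed data is sent to infinity. Neither posterior is conjugate. Data-driven learning rates have been analyzed for power posteriors by Ray et al.\ (2026), and for losses that are averages of independent terms by Tanaka (2026). The LRM loss is of neither type: it contains logarithms of counts, some of which remain small at every sample size.

This paper improves the theorem of Laplante et al.\ (2025) by determining the effect of those small counts. Theorem~\ref{thm:bvm} replaces its tail and growth hypotheses by a necessary and sufficient condition, and allows any data-driven learning rate $\beta_n$ with $n\beta_n\to\infty$. Theorem~\ref{thm:cal} adds root-$n$ normality and proves that the bootstrap calibration used in practice attains its intended coverage. Theorem~\ref{thm:sharp} and Proposition~\ref{prop:fail} show that the conditions are sharp, and that the earlier hypotheses are not enough for root-$n$ inference. These results concern LRM-Bayes as originally defined, and the three theorems allow misspecification. Theorem~\ref{thm:exact} shows that, for a well-specified model, a different choice of matched pairs recovers the exact posterior asymptotically while retaining conjugacy.

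\section{Background}

We first recall the LRM-Bayes posterior, and then describe the existing theory for it and for related estimators.

\subsection{Log-Ratio Matching for Exponential Families}

Let $X_1,X_2,\dots$ be i.i.d.\ from a probability mass function (PMF) $q$ with countable support $\X$, and let $X\sim q$. We write $\E f$ for $\E f(X)$ and $|\cdot|$ for the Euclidean norm. The model is
\[
p_\theta(x)=\exp\{\theta^\top T(x)+B(x)-\log Z(\theta)\},\qquad \theta\in\Theta\subseteq\R^p .
\]
A matching set $M(x)=\{M_1x,\dots,M_mx\}$ is given by arbitrary maps $M_j:\X\to\X$. Put
\[
t_j(x)=T(M_jx)-T(x),\qquad b_j(x)=B(M_jx)-B(x),\qquad g_j(x)=\log\frac{q(M_jx)}{q(x)} .
\]
LRM fits the model log-ratios $\theta^\top t_j+b_j$ to $g_j$ by least squares under $q$. Up to a constant, its population loss is $\theta^\top\Lambda\theta-2\theta^\top\nu$, where
\[
\Lambda=\frac1m\sum_j\E[t_jt_j^\top],\qquad \nu=\frac1m\sum_j\E[t_j(g_j-b_j)].
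\]

Let $N_x=N_x(n)$ be the number of $i\le n$ with $X_i=x$. Given \emph{pseudo-counts} $a_n(x)\ge0$, the log-ratios are estimated by
\[
\hat g_j(x)=\log\frac{N_{M_jx}+a_n(M_jx)}{N_x+a_n(x)} .
\]
Laplante et al.\ (2025) take $a_n=\alpha\tilde q^\dagger$ for a summable base measure $\tilde q^\dagger$. When $\alpha=0$, a case outside their theory, they omit the terms with a zero numerator. We follow this convention, and write $\sum'$ for the sum over the remaining pairs $i\le n$, $j\le m$. Set
\[
\Lambda_n=\frac1{nm}{\sum}'t_j(X_i)t_j(X_i)^\top,\qquad
\nu_n=\frac1{nm}{\sum}'t_j(X_i)\{\hat g_j(X_i)-b_j(X_i)\},
\]
and $\hat\theta_n=\Lambda_n^{-1}\nu_n$ when $\Lambda_n$ is invertible. For a prior density $\pi$ and a learning rate $\beta>0$, the LRM-Bayes posterior is
\[
\hat\pi_n^\beta(\theta)\propto\pi(\theta)\exp\{-\beta n(\theta^\top\Lambda_n\theta-2\theta^\top\nu_n)\}.
\]
If $\pi=\N(\mu_0,\Sigma_0)$, it equals $\N(\mu_n,\Sigma_n)$ with
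\begin{equation}\label{eq:conj}
\Sigma_n^{-1}=\Sigma_0^{-1}+2\beta n\Lambda_n,\qquad \mu_n=\Sigma_n(\Sigma_0^{-1}\mu_0+2\beta n\nu_n).
\end{equation}

\subsection{Existing Asymptotic Guarantees}

Assumption 5.2 of Laplante et al.\ (2025), under which their Theorem 5.3 is proved, reads as follows.
\begin{quote}
\textbf{(L)} Either $\X$ is finite, or $q$ is subexponential and, for some $\gamma>1$ and all $x,j,n$, one has $|g_j(x)|\le C(1+|x|^\gamma)$ and $|\hat g_j(x)|\le C_n(1+|x|^\gamma)$ with $\limsup_n C_n<\infty$.
\end{quote}
Since $\hat g_j$ is random, we read the last requirement as holding along almost every sample sequence. Their proof verifies the conditions of Miller (2021).

Least squares on log-frequencies is classical for finite tables (Grizzle et al., 1969), and Shmueli et al.\ (2005) regress log-ratios of successive frequencies to fit the Conway--Maxwell--Poisson (CMP) distribution. On countable alphabets, Antos and Kontoyiannis (2001) proved that plug-in estimates of entropy and other additive functionals are consistent, and that their convergence can be arbitrarily slow. Here the functional has unbounded weights $t_j$ and couples different states. A single count can enter arbitrarily many terms, because the maps $M_j$ need not be injective.

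\section{Methodology}

This section states our standing conditions and defines the three objects that we analyze: a statistic measuring the effect of unobserved states, the calibrated learning rate, and an all-pairs version of the loss.

\begin{standing}
\begin{enumerate}
\item[(1)] $\E[|t_j|^2+|t_j||b_j|+|t_j||g_j|]<\infty$ for each $j$, and $\Lambda$ is nonsingular.
\item[(2)] The prior $\pi$ is a probability density on $\R^p$ that is continuous and positive at $\theta_\star:=\Lambda^{-1}\nu$.
\item[(3)] $0\le a_n(x)\le A$ for a constant $A\ge1$. The pseudo-counts may depend on the data and need not be summable.
\end{enumerate}
\end{standing}

The moment condition says that $\Lambda$ and $\nu$ exist. It follows from the standing assumption $t_j,b_j,g_j\in L^2(q)$ of Laplante et al.\ (2025). Their proof also uses a positive definite Hessian and a minimizer at which the gradient vanishes. We impose no norm or other structure on $\X$.

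\subsection{The Contribution of Unobserved States}

If an observation is matched to a state that has not been seen, then $\hat g_j$ contains the logarithm of a bare pseudo-count. We collect these terms.

\begin{definition}[The Unseen-State Statistic]
\[
U_n=\frac1{nm}{\sum}'\,t_j(X_i)\,\one\{N_{M_jX_i}=0\}\log a_n(M_jX_i).
\]
\end{definition}

This statistic can be computed in the same pass through the data as $\nu_n$. It is identically zero when $a_n\equiv0$ or $a_n\equiv1$.

\subsection{Learning Rate Selection}

Laplante et al.\ (2025, Appendix A.4) select $\beta$ by the method of Syring and Martin (2019). For a Gaussian prior and $\delta\in(0,1)$, let $\chi$ be the $1-\delta$ quantile of $\chi^2_p$. The $1-\delta$ credible ellipsoid is
\[
\mathcal C_n(\beta)=\{\theta:(\theta-\mu_n)^\top\Sigma_n^{-1}(\theta-\mu_n)\le\chi\}.
\]
Draw $K$ independent resamples of size $n$ with replacement from the data. Let $\mathcal C_n^{(r)}(\beta)$ be the ellipsoid computed from the $r$th resample, with its own counts. The method adjusts $\beta$ until a prescribed fraction of these ellipsoids contain $\hat\theta_n$, which we formalize as follows.

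\begin{definition}[The Calibrated Learning Rate]
For $1\le k\le K$,
\[
\hat\beta_n=\sup\big\{\beta>0:\ \hat\theta_n\in\mathcal C_n^{(r)}(\beta)\text{ for at least $k$ values of $r$}\big\}.
\]
We set $\hat\beta_n=1$ if this does not define a positive finite number.
\end{definition}

\subsection{Matching All Pairs}

Laplante et al.\ (2025) also ask whether the matching set can be chosen optimally. We consider matching every frequently observed state with every other one.

\begin{definition}[The All-Pairs LRM Posterior]
Let $w_n(x)=(N_x-\sqrt n)_+/n$. Summing over states of positive weight, define
\[
\tilde{\mathcal L}_n(\theta)=\sum_{x,y}w_n(x)w_n(y)\Big(\log\frac{p_\theta(y)}{p_\theta(x)}-\log\frac{N_y}{N_x}\Big)^2,
\qquad
\tilde\pi_n(\theta)\propto\pi(\theta)\,e^{-n\tilde{\mathcal L}_n(\theta)/4}.
\]
\end{definition}

This is an empirical form of the log-variance divergence (Richter et al., 2020). It is quadratic in $\theta$ and free of $Z(\theta)$, so it is conjugate to Gaussian and truncated Gaussian priors. Expanding the square reduces it to single sums over at most $\sqrt n$ states.

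\section{Theoretical Assessment}

We treat consistency, coverage, sharpness and efficiency in turn. Technical lemmas are in Appendix~\ref{app:lemmas}, and the proofs of the results below are in Appendix~\ref{app:proofs}. We write $B_\epsilon(\theta)$ for the closed ball of radius $\epsilon$ around $\theta$.

\subsection{Consistency Without Tail Conditions}

\begin{theorem}[Consistency \& Bernstein--von Mises]\label{thm:bvm}
On an event of probability one, $\Lambda_n\to\Lambda$ and
\begin{equation}\label{eq:as}
\hat\theta_n=\theta_\star+\Lambda_n^{-1}U_n+o(1).
\end{equation}
On the same event, for every positive sequence $\beta_n$ with $n\beta_n\to\infty$, the following are equivalent:
\begin{enumerate}
\item[(i)] $U_n\to0$;
\item[(ii)] $\hat\pi_n^{\beta_n}(B_\epsilon(\theta_\star))\to1$ for every $\epsilon>0$.
\end{enumerate}
When they hold,
\begin{equation}\label{eq:tv}
\big\|\hat\pi_n^{\beta_n}-\N\big(\hat\theta_n,(2n\beta_n\Lambda)^{-1}\big)\big\|_{\rm TV}\to0 .
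\end{equation}
\end{theorem}

The event does not depend on the sequence $\beta_n$, which may therefore be chosen from the data in any way.

\begin{corollary}[Sufficient Conditions]\label{cor:suff}
In each of the following cases $U_n\to0$ almost surely, so that (ii) and \eqref{eq:tv} hold almost surely.
\begin{enumerate}
\item[(a)] The pseudo-counts are constant: $a_n\equiv\alpha\ge0$.
\item[(b)] $a_n\ge a$ for a fixed function $a>0$, and $\E[|t_j(X)|\log_+(1/a(M_jX))]<\infty$ for each $j$.
\item[(c)] Condition (L) holds.
\end{enumerate}
\end{corollary}

Part (c) recovers the theorem of Laplante et al.\ (2025). Part (a) gives the same conclusion for every $q$ satisfying the Standing Assumption, including the previously untreated choice $\alpha=0$.

\subsection{Frequentist Coverage of the Calibrated Posterior}

Let $e_j=g_j-b_j-\theta_\star^\top t_j$ be the population residual, which is zero for a well-specified model. Define
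\[
\varphi(z)=\frac1m\sum_j\Big[t_j(z)\{e_j(z)-1\}+\sum_{x:\,M_jx=z}\frac{q(x)}{q(z)}\,t_j(x)\Big].
\]
The Standing Assumption gives $\E|\varphi|<\infty$ and $\E\varphi=\nu-\Lambda\theta_\star=0$.

\begin{assumption}[Rare States]\label{ass:rare}
For a fixed function $a>0$, the pseudo-counts satisfy $a\le a_n\le A$, both in the sample and in the resamples. Moreover $\E|\varphi|^2<\infty$ and, with $\ell=\log_+(1/a)$,
\[
G(u):=\sum_j\E\Big[|t_j(X)|\Big(\one\{q(X)\le u\}+\{1+\ell(M_jX)\}\one\{q(M_jX)\le u\}\Big)\Big]=o(\sqrt u)
\]
as $u\downarrow0$.
\end{assumption}

By dominated convergence, the condition on $G$ holds whenever
\[
\E\big[|t_j(X)|\{1+\ell(M_jX)\}\min\{q(X),q(M_jX)\}^{-1/2}\big]<\infty\quad\text{for each }j.
\]
The assumption thus covers every finite domain with fixed positive pseudo-counts. It also covers the well-specified CMP model with $M(x)=\{x+1\}$ and any base measure for which $\ell$ grows polynomially.

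Put $J=\E[\varphi\varphi^\top]$ and $V=\Lambda^{-1}J\Lambda^{-1}$. Let $Q=2\zeta^\top\Lambda\zeta$ for $\zeta\sim\N(0,V)$, and let $c_\delta$ be the $1-\delta$ quantile of $Q$.

\begin{theorem}[Asymptotic Normality \& Calibration]\label{thm:cal}
Under Assumption~\ref{ass:rare},
\begin{equation}\label{eq:clt}
\sqrt n(\hat\theta_n-\theta_\star)=\frac1{\sqrt n}\sum_{i=1}^n\Lambda^{-1}\varphi(X_i)+o_P(1)\ \xrightarrow{d}\ \N(0,V).
\end{equation}
Suppose also that the prior is Gaussian and $J\neq0$.
\begin{enumerate}
\item[(a)] If $K$ and $k$ are fixed, then $\PP\{\theta_\star\in\mathcal C_n(\hat\beta_n)\}\to k/(K+1)$.
\item[(b)] If $K\to\infty$ and $k/K\to1-\delta$ as $n\to\infty$, then $\hat\beta_n\to\chi/c_\delta$ in probability, and $\PP\{\theta_\star\in\mathcal C_n(\hat\beta_n)\}\to1-\delta$.
\end{enumerate}
In both cases \eqref{eq:tv} holds in probability with $\beta_n=\hat\beta_n$.
\end{theorem}

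This answers the question of Laplante et al.\ (2025) on data-driven learning rates for their own calibration procedure, with no data held out.

\subsection{Sharpness for Count Data}

For the default matching set on count data, the conditions above are also necessary.

\begin{theorem}[Necessary and Sufficient Conditions]\label{thm:sharp}
Let $\X=\{0,1,2,\dots\}$ and $M(x)=\{x+1\}$. Let $a_n=a$ be fixed, positive and summable, and put $W(x)=\{T(x+1)-T(x)\}\log a(x+1)$.
\begin{enumerate}
\item[(a)] Suppose $q(x+1)/q(x)$ is bounded above. Then the consistency statement (ii) of Theorem~\ref{thm:bvm} holds almost surely if $\E|W|<\infty$, and fails almost surely if $\E|W|=\infty$.
\item[(b)] Suppose $q(x+1)/q(x)$ is bounded above and away from zero, each coordinate of $T$ is monotone, and $\E|\varphi|^2<\infty$. Then $\sqrt n(\hat\theta_n-\theta_\star)\xrightarrow{d}\N(0,V)$ if and only if
\begin{equation}\label{eq:iff}
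\E\big[|W(X)|\one\{q(X)\le u\}\big]=o(\sqrt u)\qquad(u\downarrow0).
\end{equation}
In this setting \eqref{eq:iff} is equivalent to Assumption~\ref{ass:rare}.
\end{enumerate}
\end{theorem}

As an illustration, fit a Poisson model to $q(x)\propto(1+x)^{-s}$ with $s>1$. Condition (L) excludes every such $q$, while Theorem~\ref{thm:sharp} gives the exact ranges.
\begin{center}
\begin{tabular}{lcc}
\hline
Base measure & Consistency & Root-$n$ limit $\N(0,V)$\\
\hline
$a(x)\propto e^{-x}$ & $s>2$ & $s>4$\\
$a(x)\propto(1+x)^{-2}$ & $s>1$ & $s>2$\\
\hline
\end{tabular}
\end{center}
The influence of the base measure therefore need not vanish as $n$ grows. The next result shows that light tails alone do not ensure coverage.

\begin{proposition}[Vanishing Coverage Under (L)]\label{prop:fail}
Let $\X=\{0,1,2,\dots\}$, $M(x)=\{x+1\}$, $\Theta=(-1,1)$ and $T(x)=x$. Let $B(x)=-x$ for even $x$ and $B(x)=-3x$ for odd $x$. Take $q=p_0$ and $a_n(x)=e^{-4x}$. Then $\theta_\star=0$ and (L) holds, but
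\[
n^{1/3}\hat\theta_n\to-\infty\quad\text{in probability}.
\]
For fixed $\beta$, or any data-driven $\beta_n\ge n^{-1/3}$, the coverage of the equal-tailed $1-\delta$ credible interval tends to zero.
\end{proposition}

In particular, the root-$n$ normality stated under (L) in Appendix D of Laplante et al.\ (2025) needs an additional hypothesis. Its proof bounds the second moment of a sum over rare states as if the summands were centered, and it is their mean that dominates in this example. Assumption~\ref{ass:rare} supplies the missing hypothesis for exponential families.

\subsection{Merging With the Exact Posterior}

Our last result does not use the Standing Assumption.

\begin{theorem}[Asymptotic Exactness]\label{thm:exact}
Let $q=p_{\theta_0}$, where $\theta_0$ is interior to $\Theta$ and $I=\operatorname{Cov}(T(X))$ is nonsingular. Let $\pi$ be a probability density on $\Theta$ that is continuous and positive at $\theta_0$. Then
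\[
\big\|\tilde\pi_n-\pi(\,\cdot\mid X_1,\dots,X_n)\big\|_{\rm TV}\to0\quad\text{in probability},
\]
where $\pi(\theta\mid X_1,\dots,X_n)\propto\pi(\theta)\prod_ip_\theta(X_i)$ is the exact Bayesian posterior.
\end{theorem}

No further tail condition and no calibration are needed. Efficient point estimators that avoid $Z(\theta)$ by using the empirical PMF are due to Takenouchi and Kanamori (2017) and Uehara et al.\ (2020). On a finite domain, the efficiency of weighted least squares on log-frequencies is classical (Grizzle et al., 1969). Theorem~\ref{thm:exact} gives the corresponding statement for a conjugate posterior on an arbitrary countable domain.

\section{Conclusion}

The asymptotic behavior of LRM-Bayes depends on how it treats rarely observed states. The statistic $U_n$ is the only obstruction to consistency, and constant pseudo-counts remove it. Root-$n$ inference requires more, and under Assumption~\ref{ass:rare} the bootstrap-calibrated credible ellipsoid has its intended coverage.

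Our results concern i.i.d.\ data and exponential families of fixed dimension, so they do not cover a single observed lattice or a time series. The criterion $U_n\to0$ is necessary and sufficient in general, but we have turned it into a necessary and sufficient moment condition only in the setting of Theorem~\ref{thm:sharp}. With several matched states, terms of $U_n$ can cancel, and an exact condition would have to account for this. Finally, the all-pairs posterior uses only states observed more than $\sqrt n$ times, so on large domains its limit may require very large samples.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Antos, A. and Kontoyiannis, I. (2001). Convergence properties of functional estimates for discrete distributions. \emph{Random Structures \& Algorithms}, 19.
\item Bickel, P. J. and Freedman, D. A. (1981). Some asymptotic theory for the bootstrap. \emph{Annals of Statistics}, 9.
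\item Bissiri, P. G., Holmes, C. C. and Walker, S. G. (2016). A general framework for updating belief distributions. \emph{JRSS B}, 78.
\item Breiman, L. (1957). The individual ergodic theorem of information theory. \emph{Annals of Mathematical Statistics}, 28.
\item Grizzle, J. E., Starmer, C. F. and Koch, G. G. (1969). Analysis of categorical data by linear models. \emph{Biometrics}, 25.
\item Laplante, W., Altamirano, M., Knoblauch, J., Duncan, A. and Briol, F.-X. (2025). Conjugate generalized Bayesian inference for discrete doubly intractable problems. arXiv:2511.23275.
\item Maker, P. T. (1940). The ergodic theorem for a sequence of functions. \emph{Duke Mathematical Journal}, 6.
\item Matsubara, T., Knoblauch, J., Briol, F.-X. and Oates, C. J. (2024). Generalized Bayesian inference for discrete intractable likelihood. \emph{JASA}, 119.
\item Miller, J. W. (2021). Asymptotic normality, concentration, and coverage of generalized posteriors. \emph{JMLR}, 22.
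\item Ray, R., Avella Medina, M. and Rush, C. (2026). Statistical guarantees for data-driven posterior tempering. arXiv:2601.09122.
\item Richter, L., Boustati, A., N\"usken, N., Ruiz, F. and Akyildiz, \"O. D. (2020). VarGrad: a low-variance gradient estimator for variational inference. \emph{NeurIPS}.
\item Shmueli, G., Minka, T. P., Kadane, J. B., Borle, S. and Boatwright, P. (2005). A useful distribution for fitting discrete data: revival of the Conway--Maxwell--Poisson distribution. \emph{JRSS C}, 54.
\item Sonobe, N., Sugasawa, S., Mochihashi, D. and Matsuda, T. (2026). Contrastive Bayesian inference for unnormalized models. arXiv:2603.09306.
\item Syring, N. and Martin, R. (2019). Calibrating general posterior credible regions. \emph{Biometrika}, 106.
\item Takenouchi, T. and Kanamori, T. (2017). Statistical inference with unnormalized discrete models and localized homogeneous divergences. \emph{JMLR}, 18.
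\item Tanaka, M. (2026). Learning rate selection for generalized posteriors via infinitesimal-jackknife variance matching. arXiv:2610.39684.
\item Uehara, M., Kanamori, T., Takenouchi, T. and Matsuda, T. (2020). A unified statistically efficient estimation framework for unnormalized models. \emph{AISTATS}. arXiv:1901.07710.
\item van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\item Wang, J., Pati, D. and Bhattacharya, A. (2026). Calibration-free robust Bayesian inference for discrete unnormalized models. arXiv:2610.09214.
\end{list}}

\newpage
\appendix
\part*{Supplementary Material}

Appendix~\ref{app:lemmas} contains three lemmas, and Appendix~\ref{app:proofs} proves the results of the main text. The letters $c$ and $C$ denote positive constants that may change from line to line.

\section{Technical Lemmas}\label{app:lemmas}

\subsection{A Strong Law for Logarithms of Counts}

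Write
\[
D_n(y)=\log\frac{1+N_y(n)}{1+nq(y)} .
\]
By the strong law, $D_n(y)\to0$ almost surely for each $y$. Part (b) below is what replaces condition (L). Its proof dominates a triangular array by a stationary sequence, a device that goes back to Maker (1940) and Breiman (1957).

\begin{lemma}\label{lem:slln}
Let $F:\X\to[0,\infty)$ satisfy $\E F<\infty$.
\begin{enumerate}
\item[(a)] If random functions $f_n$ satisfy $|f_n|\le F$, and $f_n(x)\to0$ almost surely for each $x$, then $n^{-1}\sum_{i\le n}|f_n(X_i)|\to0$ almost surely.
\item[(b)] For every $y$, $\E\sup_n|D_n(y)|\le3$. For every map $\sigma:\X\to\X$,
\[
\frac1n\sum_{i=1}^nF(X_i)\,|D_n(\sigma X_i)|\to0\quad\text{almost surely}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For finite $S\subseteq\X$, the average is at most $\max_S|f_n|+n^{-1}\sum_i(F\one_{S^c})(X_i)$. This tends to $\E[F\one_{S^c}]$. Let $S$ increase to $\X$ along a sequence.

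(b) Fix $y$ and write $s=q(y)$. The processes $\exp\{N_y(k)-2ks\}$ and $\exp\{ks/2-N_y(k)\}$, $k\ge0$, are supermartingales starting at one, because
\[
\{1+s(e-1)\}e^{-2s}\le1,\qquad \{1-s(1-e^{-1})\}e^{s/2}\le1 .
\]
Let $H=\sup_{k\ge0}\{N_y(k)-2ks\}$ and $H'=\sup_{k\ge0}\{ks/2-N_y(k)\}$. By the maximal inequality for nonnegative supermartingales, each exceeds $z>0$ with probability at most $e^{-z}$. For all $k$,
\[
1+N_y(k)\le2(1+H)(1+ks),\qquad 1+ks\le2(1+H')(1+N_y(k)).
\]
Hence $\sup_k|D_k(y)|\le\log2+H+H'$, whose mean is at most $3$.

Extend the data to an i.i.d.\ sequence $(X_i)_{i\in\mathbb Z}$, and define
\[
S^\pm_{i,k}(y)=\sum_{l=1}^k\one\{X_{i\pm l}=y\},\qquad
\xi_i^\pm(y)=\sup_{k\ge0}\Big|\log\frac{1+S^\pm_{i,k}(y)}{1+kq(y)}\Big| .
\]
Each $\xi_i^\pm(y)$ is independent of $X_i$ and has mean at most $3$. For $1\le i\le n$, consider the fraction
\[
\frac{\{1+S^-_{i,i-1}(y)\}+\{1+S^+_{i,n-i}(y)\}}{\{1+(i-1)q(y)\}+\{1+(n-i)q(y)\}} .
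\]
The number $1+N_y(n)$ lies between one half of the numerator and the numerator. The same is true of $1+nq(y)$ and the denominator. A ratio of two such sums lies between the two termwise ratios, so
\[
|D_n(y)|\le\log2+\xi_i^-(y)+\xi_i^+(y)\qquad\text{for all $y$ and all }1\le i\le n.
\]
For finite $S$, the sequence
\[
(F\one_{S^c})(X_i)\,\{\log2+\xi_i^-(\sigma X_i)+\xi_i^+(\sigma X_i)\},\qquad i\in\mathbb Z,
\]
is a fixed measurable function of the shifted i.i.d.\ sequence, so it is stationary and ergodic. Conditioning on $X_i$ shows that its mean is at most $7\E[F\one_{S^c}]$. By Birkhoff's theorem, the indices with $X_i\notin S$ contribute at most this amount to the upper limit of the average in (b). The other indices contribute at most $\max_{x\in S}F(x)|D_n(\sigma x)|\to0$. Let $S$ increase to $\X$.
\end{proof}

\subsection{Posteriors With Quadratic Losses}

\begin{lemma}\label{lem:gauss}
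Let $\pi$ be a probability density that is continuous and positive at $\theta_\star$. Let $H_n\to H$ be positive definite matrices, $s_n\to\infty$ and $\vartheta_n\in\R^p$. Let $\Pi_n$ have density proportional to
\[
\pi(\theta)\exp\{-\tfrac12s_n(\theta-\vartheta_n)^\top H_n(\theta-\vartheta_n)\}.
\]
Then $\Pi_n(B_\epsilon(\theta_\star))\to1$ for all $\epsilon>0$ if and only if $\vartheta_n\to\theta_\star$. In that case $\|\Pi_n-\N(\vartheta_n,(s_nH)^{-1})\|_{\rm TV}\to0$.
\end{lemma}

\begin{proof}
Suppose $\vartheta_n\to\theta_\star$, and let $\gamma_n$ be the density of $\N(\vartheta_n,(s_nH_n)^{-1})$. With $S=B_\epsilon(\theta_\star)$,
\[
\int|\pi-\pi(\theta_\star)|\gamma_n\le\sup_{S}|\pi-\pi(\theta_\star)|+\pi(\theta_\star)\int_{S^c}\gamma_n+\sup_{S^c}\gamma_n .
\]
The second term tends to zero, and the third is $O(s_n^{p/2}e^{-cs_n\epsilon^2})$. The first is small for small $\epsilon$, so the left side tends to zero. Normalizing gives $\|\Pi_n-\gamma_n\|_{\rm TV}\to0$. By affine invariance, replacing $H_n$ by $H$ costs $\|\N(0,H_n^{-1})-\N(0,H^{-1})\|_{\rm TV}\to0$. Concentration at $\theta_\star$ follows.

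Conversely, suppose $|\vartheta_n-\theta_\star|\ge\eta>0$ along a subsequence. Decrease $\eta$ so that $\pi$ varies by a factor of at most two on $B_{2\eta}(\theta_\star)$. For large $n$, the norm $\|v\|_n=(v^\top H_nv)^{1/2}$ satisfies $c_1|v|\le\|v\|_n\le c_2|v|$. Take $\epsilon<c_1\eta/(2c_2)$, and let $\theta_n'$ be the point at distance $\eta$ from $\theta_\star$ on the segment to $\vartheta_n$. For $\theta\in B_\epsilon(\theta_\star)$ and $\theta'\in B_\epsilon(\theta_n')$,
\[
\|\theta'-\vartheta_n\|_n\le\|\theta_\star-\vartheta_n\|_n-c_1\eta+c_2\epsilon\le\|\theta-\vartheta_n\|_n .
\]
Thus $\Pi_n(B_\epsilon(\theta_n'))\ge\frac12\Pi_n(B_\epsilon(\theta_\star))$. The two balls are disjoint, so $\Pi_n(B_\epsilon(\theta_\star))\le2/3$ along the subsequence.
\end{proof}

\subsection{Linearization in the Sample and the Resamples}

Suppose the pseudo-counts are positive. With $y=M_jx$, define
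\[
\rho_j(x)=N_x\{\hat g_j(x)-g_j(x)\}-\frac{q(x)}{q(y)}N_y+N_x,\qquad
R_n=\frac1m\sum_j\sum_xt_j(x)\rho_j(x).
\]
The series converges absolutely, since $\E|t_j|<\infty$ and only finitely many counts are nonzero. We have $n(\nu_n-\Lambda_n\theta_\star)=m^{-1}\sum_{j,x}N_xt_j(x)(\hat g_j-g_j+e_j)(x)$. The definition of $\varphi$ therefore gives the identity
\begin{equation}\label{eq:dec}
n(\nu_n-\Lambda_n\theta_\star)=\sum_{i=1}^n\varphi(X_i)+R_n .
\end{equation}
The same identity holds for a resample, with its counts in place of $N$ and with $q$ and $\theta_\star$ unchanged. Expectations involving resamples are taken over both the data and the resampling.

\begin{lemma}\label{lem:rem}
Under Assumption~\ref{ass:rare}, $G(1)<\infty$, and $\E|R_n|=o(\sqrt n)$ both for the sample and for a resample.
\end{lemma}

\begin{proof}
If $M_jx=x$ then $t_j(x)=0$. So fix $x$ and $y=M_jx\ne x$, and put $\lambda=nq(x)$ and $\mu=nq(y)$.

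\medskip\noindent\textbf{1. Moments of the counts.} For both the sample and a resample, $\E N_z=nq(z)$ and $\operatorname{Var}N_z\le2nq(z)$ for all $z$, and
\begin{equation}\label{eq:mom}
\E N_xN_y\le\lambda\mu,\qquad \E\frac{N_x}{N_y+1}\le\lambda\min\Big\{1,\frac1\mu+\frac3{\mu^2}\Big\}.
\end{equation}
All but the last bound follow from the multinomial moment formulas, applied twice in the case of a resample. For the last bound, the sample counts satisfy $\E[N_xf(N_y)]=\lambda\E f(Y)$ with $Y\sim{\rm Bin}(n-1,q(y))$. The binomial theorem gives
\[
\E\frac1{Y+1}\le\min\Big\{1,\frac1\mu\Big\},\qquad \E\frac1{(Y+1)(Y+2)}\le\frac1{\mu^2}.
\]
This settles the sample. Applying that case conditionally on the data to the resample counts $N^*$ gives
\[
\E\Big[\frac{N_x^*}{N_y^*+1}\,\Big|\,X_1,\dots,X_n\Big]\le\frac{N_x}{\max\{1,N_y\}}\le\frac{N_x}{N_y+1}+\frac{3N_x}{(N_y+1)(N_y+2)} .
\]
Taking expectations proves \eqref{eq:mom} for a resample.

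From now on $N$ denotes either set of counts. Expanding $(N_y-\mu)^2=\{(N_y+1)-(\mu+1)\}^2$ and using \eqref{eq:mom},
\begin{equation}\label{eq:chi}
\E\frac{N_x(N_y-\mu)^2}{N_y+1}\le\lambda(1+\mu)\Big[(1+\mu)\min\Big\{1,\frac1\mu+\frac3{\mu^2}\Big\}-1\Big]\le14\lambda .
\end{equation}
Indeed, the square bracket is at most $\mu$ when $\mu\le1$, and at most $7/\mu$ when $\mu\ge1$.

\medskip\noindent\textbf{2. One pair of states.} Let $L(s)=\log(1+1/s)$, so that $L(s)\ge1/(1+s)$. Put
\[
v_z=\frac{N_z-nq(z)}{1+nq(z)},\qquad d_z=\log\frac{N_z+a_n(z)}{N_z+1},\qquad \kappa=\frac\lambda{1+\lambda}+\frac\lambda{1+\mu}.
\]
Then $\hat g_j(x)-g_j(x)=\log(1+v_y)-\log(1+v_x)+L(\mu)-L(\lambda)+d_y-d_x$, and hence
\begin{align*}
\rho_j(x)={}&N_x\{L(\mu)-L(\lambda)+d_y-d_x\}\\
&+N_x\{\log(1+v_y)-v_y\}-N_x\{\log(1+v_x)-v_x\}\\
&+v_x-(N_x-\lambda)v_x-(\lambda/\mu)v_y+(N_x-\lambda)v_y .
\end{align*}
For the first line, $|d_y|\le\{2A+\ell(y)\}/(N_y+1)$ and $N_x|d_x|\le A\min\{N_x,1\}$. By \eqref{eq:mom}, its expected absolute value is at most $\lambda\{L(\lambda)+L(\mu)\}+C\lambda/(1+\lambda)+C\{1+\ell(y)\}\lambda/(1+\mu)$.

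For the second line, use $|\log(1+v)-v|\le v^2/(1+v)$. By \eqref{eq:chi} and the variance bound, its two terms contribute at most $14\lambda/(1+\mu)$ and $2\lambda/(1+\lambda)$.

In the third line, the first three terms each contribute at most $2\kappa$, by the variance bound and $\E|N_z-nq(z)|\le2nq(z)$. If $\lambda\ge1$, Cauchy--Schwarz bounds the contribution of the last term by $2\sqrt{\lambda\mu}/(1+\mu)\le(\lambda+\mu)/(1+\mu)\le2\kappa$. If $\lambda<1$, it is at most $\E[(N_x+\lambda)(N_y+\mu)]/(1+\mu)\le4\lambda\le8\kappa$. Altogether, with $C$ depending only on $A$,
\[
\E|\rho_j(x)|\le C\lambda\big[L(\lambda)+\{1+\ell(y)\}L(\mu)\big].
\]

\medskip\noindent\textbf{3. Summation.} Since $L(ns)=\int_s^\infty\{u(1+nu)\}^{-1}du$, Tonelli's theorem gives
\[
\frac{\E|R_n|}{\sqrt n}\le C\sqrt n\int_0^\infty\frac{G(u)\,du}{u(1+nu)}
=C\int_0^\infty\frac{G(v/n)}{\sqrt{v/n}}\,\frac{dv}{\sqrt v\,(1+v)} .
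\]
By assumption, $G(u_0)<\infty$ for some $u_0>0$. Only finitely many states have mass above $u_0$, and $\E|t_j|<\infty$, so $G(1)<\infty$. As $G$ is nondecreasing and constant on $[1,\infty)$, the ratio $G(u)/\sqrt u$ is bounded on $(0,\infty)$. It tends to zero as $u\downarrow0$, and dominated convergence finishes the proof.
\end{proof}

\section{Proofs of Theoretical Results}\label{app:proofs}

\subsection{Theorem~\ref{thm:bvm}}

\begin{proof}
An omitted pair has $N_{M_jX_i}=0$, and every fixed state is eventually observed. Apply Lemma~\ref{lem:slln}(a) to
\[
f_n(x)=\big(|t_j|^2+|t_j||b_j|+|t_j||g_j|\big)(x)\,\one\{N_{M_jx}=0\}.
\]
Together with the strong law, it shows that almost surely
\begin{equation}\label{eq:oracle}
\Lambda_n\to\Lambda,\qquad \frac1{nm}{\sum}'t_j(X_i)\{g_j(X_i)-b_j(X_i)\}\to\nu .
\end{equation}

Let $\varepsilon_n(z)=\log\{(N_z+a_n(z))/(N_z+1)\}$ if $N_z\ge1$, and $\varepsilon_n(z)=0$ otherwise. Then $|\varepsilon_n(z)|\le2A/(N_z+1)$. For a retained pair with $x=X_i$ and $y=M_jx$, we have $N_x\ge1$, and so
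\begin{align*}
&\hat g_j(x)-g_j(x)-\one\{N_y=0\}\log a_n(y)\\
&\qquad=D_n(y)-D_n(x)+\Big[\varepsilon_n(y)-\varepsilon_n(x)+\log\frac{1+nq(y)}{1+nq(x)}-g_j(x)\Big].
\end{align*}
The logarithm in the square bracket lies between $0$ and $g_j(x)$. The bracket is therefore bounded in absolute value by $4A+|g_j(x)|$, and it tends to zero almost surely for each $x$.

Multiply by $t_j(x)$ and average over the retained pairs. The contribution of the bracket vanishes by Lemma~\ref{lem:slln}(a). The contributions of $D_n(y)$ and $D_n(x)$ vanish by Lemma~\ref{lem:slln}(b), with $F=|t_j|$ and with $\sigma$ equal to $M_j$ or the identity. With \eqref{eq:oracle}, this gives $\nu_n-U_n\to\nu$ almost surely, which proves \eqref{eq:as}.

On this event, $U_n\to0$ if and only if $\hat\theta_n\to\theta_\star$. The remaining claims are Lemma~\ref{lem:gauss} with $\vartheta_n=\hat\theta_n$, $H_n=\Lambda_n$ and $s_n=2n\beta_n$.
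\end{proof}

\subsection{Corollary~\ref{cor:suff}}

\begin{proof}
By Lemma~\ref{lem:slln}(a), $n^{-1}\sum_iF(X_i)\one\{N_{M_jX_i}=0\}\to0$ almost surely for each integrable $F\ge0$. It suffices to bound the summands of $U_n$, for all large $n$, by an almost surely finite multiple of such an $F$.

In case (a), take $F=|t_j||\log\alpha|$ if $\alpha>0$, and note that $U_n=0$ if $\alpha=0$. In case (b), take $F(x)=|t_j(x)|\{\log A+\log_+(1/a(M_jx))\}$.

In case (c), $U_n$ is eventually zero if $\X$ is finite. Otherwise, let $y=M_jx$ with $N_x\ge1$ and $N_y=0$. Then $\hat g_j(x)\le\log a_n(y)\le\log A$, so $|\log a_n(y)|\le\log A+C_n(1+|x|^\gamma)$. Take $F(x)=|t_j(x)|(1+|x|^\gamma)$, which is integrable by Cauchy--Schwarz because $q$ has all moments.
\end{proof}

\subsection{Theorem~\ref{thm:cal}}

\begin{proof}
\textbf{1. Joint limits.} Equation \eqref{eq:clt} follows from \eqref{eq:dec}, Lemma~\ref{lem:rem}, $\Lambda_n\to\Lambda$ and the central limit theorem.

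Use a superscript $(r)$ for the $r$th resample. Each $X_i^{(r)}$ has marginal law $q$. For bounded $f$, the variance of $n^{-1}\sum_if(X_i^{(r)})$ is at most $2\operatorname{Var}(f)/n$. By truncation, this average converges to $\E f$ in $L^1$ for every integrable $f$. Hence $\Lambda_n^{(r)}\to\Lambda$ in probability.

We use the bootstrap central limit theorem for means (Bickel and Freedman, 1981): if $\E|\varphi|^2<\infty$, then for almost every data sequence, the conditional law of $n^{-1/2}\sum_i\{\varphi(X_i^{(r)})-\varphi(X_i)\}$ converges to $\N(0,J)$. Apply \eqref{eq:dec} and Lemma~\ref{lem:rem} to the resample and subtract \eqref{eq:clt}. This gives
\[
\sqrt n(\hat\theta_n^{(r)}-\hat\theta_n)=\frac1{\sqrt n}\sum_i\Lambda^{-1}\{\varphi(X_i^{(r)})-\varphi(X_i)\}+o_P(1).
\]
Define
\[
Q_0=2n(\hat\theta_n-\theta_\star)^\top\Lambda_n(\hat\theta_n-\theta_\star),\qquad
Q_r=2n(\hat\theta_n^{(r)}-\hat\theta_n)^\top\Lambda_n^{(r)}(\hat\theta_n^{(r)}-\hat\theta_n).
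\]
The resamples are conditionally independent given the data, and their conditional limit law is nonrandom. Thus any fixed number of $Q_0,Q_1,\dots$ converge jointly to independent copies of $Q$. Since $J\ne0$, the distribution function $F_Q$ of $Q$ is continuous, vanishes at zero, and is strictly increasing on $(0,\infty)$.

\medskip\noindent\textbf{2. Uniformity in $\beta$.} Let $Q_0(\beta)=\beta^{-1}(\theta_\star-\mu_n)^\top\Sigma_n^{-1}(\theta_\star-\mu_n)$, so that $\theta_\star\in\mathcal C_n(\beta)$ if and only if $Q_0(\beta)\le\chi/\beta$. Define $Q_r(\beta)$ in the same way from the $r$th resample, with $\hat\theta_n$ in place of $\theta_\star$. By \eqref{eq:conj},
\[
\mu_n=\hat\theta_n+\Sigma_n\Sigma_0^{-1}(\mu_0-\hat\theta_n),\qquad \Sigma_n\preceq(2\beta n\Lambda_n)^{-1}.
\]
The triangle inequality in the norm defined by $\beta^{-1}\Sigma_n^{-1}$ now gives
\[
Q_0(\beta)^{1/2}=\{Q_0+(\beta n)^{-1}O_P(1)\}^{1/2}+(\beta\sqrt n)^{-1}O_P(1),
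\]
where the $O_P(1)$ terms are uniform in $\beta$. The same computation applies to each resample. Hence, for each fixed $r\ge0$,
\begin{equation}\label{eq:unif}
\sup_{\beta\ge n^{-1/4}}|Q_r(\beta)-Q_r|\to0\quad\text{in probability}.
\end{equation}

For $1\le r\le K$, let $Q_r^-$ and $Q_r^+$ be the infimum and supremum of $Q_r(\beta)$ over $\beta\ge n^{-1/4}$. Let $Q_{(k)}^\pm$ be the $k$th smallest of $Q_1^\pm,\dots,Q_K^\pm$. A value $\beta\ge n^{-1/4}$ belongs to the set defining $\hat\beta_n$ if $\beta\le\chi/Q^+_{(k)}$, and does not if $\beta>\chi/Q^-_{(k)}$. Therefore, when $0<Q_{(k)}^-$ and $Q^+_{(k)}\le\chi n^{1/4}$,
\begin{equation}\label{eq:sand}
\hat\beta_n\ge n^{-1/4},\qquad Q^-_{(k)}\le\chi/\hat\beta_n\le Q^+_{(k)} .
\end{equation}

\medskip\noindent\textbf{3. Fixed $K$.} Let $Q_{(k)}$ be the $k$th smallest of $Q_1,\dots,Q_K$. By \eqref{eq:unif}, $Q^\pm_{(k)}=Q_{(k)}+o_P(1)$. So \eqref{eq:sand} holds with probability tending to one, and then the coverage event has the form $Q_0\le Q_{(k)}+o_P(1)$. In the limit, $Q_0,\dots,Q_K$ are i.i.d.\ with a continuous law, so the rank of $Q_0$ is uniform on $\{1,\dots,K+1\}$. This proves (a).

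\medskip\noindent\textbf{4. Growing $K$.} Fix a sign and $z>0$. The indicators $\one\{Q_r^\pm\le z\}$ are exchangeable. By Step 1 and \eqref{eq:unif}, their common mean tends to $F_Q(z)$ and their common covariance tends to zero. Their average therefore tends to $F_Q(z)$ in probability. Taking $z$ on either side of $c_\delta$ shows that $Q_{(k)}^\pm\to c_\delta$ in probability. By \eqref{eq:sand}, $\hat\beta_n\to\chi/c_\delta$. By \eqref{eq:unif}, the coverage tends to $F_Q(c_\delta)=1-\delta$. This proves (b).

\medskip\noindent\textbf{5. Total variation.} Since $G(1)<\infty$, Corollary~\ref{cor:suff}(b) applies. Almost surely, \eqref{eq:tv} then holds for every sequence $\beta_n\ge n^{-1/4}$, and hence uniformly over $\beta\ge n^{-1/4}$. By \eqref{eq:sand}, it holds in probability at $\hat\beta_n$.
\end{proof}

\subsection{Theorem~\ref{thm:sharp}}

Here $m=1$, and we drop the index $j$.

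\begin{proof}[Proof of (a)]
Sufficiency is Corollary~\ref{cor:suff}(b). Suppose that $\E|W|=\infty$. By Theorem~\ref{thm:bvm}, it is enough to show that almost surely $U_n\not\to0$.

Let the observations arrive at the jump times of an independent unit-rate Poisson process $n(s)$. The counts $P_x(s)=N_x(n(s))$ are then independent Poisson processes with rates $q(x)$. Put
\[
Y(s)=n(s)U_{n(s)}=\sum_xP_x(s)W(x)\one\{P_{x+1}(s)=0\}.
\]
Since $n(s)/s\to1$ almost surely, $U_n\to0$ would force the jump of $Y$ at time $s$ to be $o(s)$. We show that, for some $c>0$, there are almost surely infinitely many arrival times $s$ at which the jump has norm at least $cs$.

\medskip\noindent\textbf{Case 1: $q(x)|W(x)|\ge c>0$ for infinitely many $x$.} For these $x$, let
\[
E_x=\{P_x(1/q(x))\ge2,\ P_{x+1}(1/q(x))=0\}.
\]
The probabilities $\PP(E_x)$ are bounded below, because $q(x+1)/q(x)$ is bounded above. On $E_x$, the second arrival at $x$ occurs at a time $s\le1/q(x)$. It changes $Y$ by exactly $W(x)$, and $|W(x)|\ge cs$.

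\medskip\noindent\textbf{Case 2: $q(x)|W(x)|\to0$.} For $x\ge1$ with $s_x:=|W(x)|>0$, let
\[
E_x=\{P_x(s_x)\ge1,\ P_{x+1}(s_x)=0,\ P_{x-1}(s_x)|W(x-1)|\le s_x/2\}.
\]
The three conditions are independent. The first has probability asymptotic to $q(x)s_x$, and the second has probability tending to one. By Markov's inequality, the third has probability at least $1-2q(x-1)|W(x-1)|\to1$. Hence $\PP(E_x)\sim q(x)|W(x)|$. On $E_x$, the first arrival at $x$ occurs at a time $s\le s_x$. It changes $Y$ by $W(x)-P_{x-1}(s)W(x-1)$, whose norm is at least $s_x/2\ge s/2$.

\medskip
In both cases $\sum_x\PP(E_x)=\infty$, so the sum diverges along some residue class modulo $3$. Within one class, the events involve disjoint sets of Poisson processes and are independent. By the second Borel--Cantelli lemma, infinitely many of them occur almost surely. They give distinct arrival times, which tend to infinity.
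\end{proof}

For part (b) and Proposition~\ref{prop:fail}, we use that the remainder is almost of one sign. For any fixed $a>0$,
\begin{align}
\rho(x)&\le a(x+1)e^{-g(x)}\one\{N_x\ge1\},\label{eq:up}\\
\rho(x)&\le N_x\{\log a(x+1)-\log N_x-g(x)+1\}\quad\text{if }N_x\ge1,\ N_{x+1}=0.\label{eq:down}
\end{align}
To see \eqref{eq:up} when $N_x\ge1$, apply $1+v\le e^v$ with $v=\hat g(x)-g(x)$, and note that $N_xe^{v}\le\{N_{x+1}+a(x+1)\}e^{-g(x)}$. The case $N_x=0$ and the bound \eqref{eq:down} follow directly from the definition of $\rho$.

\begin{proof}[Proof of (b)]
The masses $q(x)$ and $q(x+1)$ are comparable, and $a(x)\to0$. For small $u$, only large $x$ contribute to $G(u)$, and for these $1+\ell(x+1)$ is comparable to $|\log a(x+1)|$. Thus \eqref{eq:iff} is equivalent to Assumption~\ref{ass:rare}, and sufficiency follows from Theorem~\ref{thm:cal}.

Conversely, assume the normal limit. It suffices to prove \eqref{eq:iff} for each coordinate. Fix one, and let $t,W,\varphi,R_n$ denote that coordinate, with the sign chosen so that $t\ge0$. Write $R_n=R_n^+-R_n^-$, where $R_n^\pm=\sum_xt(x)\rho(x)_\pm$. By \eqref{eq:up} and $\E t^2<\infty$,
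\[
R_n^+\le C\Big(\sum_xa(x)\Big)\max_{i\le n}t(X_i)=o_P(\sqrt n).
\]
Let $Y_n=n^{-1/2}\{\sum_i\varphi(X_i)+R_n^+\}$. By the central limit theorem, \eqref{eq:dec} and the assumed limit, $Y_n$ and $Y_n-R_n^-/\sqrt n$ have the same limit law. The nonnegative variable $\arctan Y_n-\arctan(Y_n-R_n^-/\sqrt n)$ therefore has mean tending to zero. Since $Y_n$ is tight, $R_n^-=o_P(\sqrt n)$.

Consider the finite set $S_n=\{x:1/(2n)<q(x)\le1/n\}$, and let $\omega_n=\sum_{x\in S_n}|W(x)|$. For large $n$ and $x\in S_n$, the event $E_x=\{N_x=1,\ N_{x+1}=0\}$ has probability
\[
nq(x)\{1-q(x)-q(x+1)\}^{n-1}\ge c_0>0 .
\]
Also $a(x+1)\to0$ uniformly over $x\in S_n$. By \eqref{eq:down}, for large $n$ we have $\rho(x)\le\frac12\log a(x+1)<0$ on $E_x$. Hence
\[
2R_n^-\ge\sum_{x\in S_n}|W(x)|\one_{E_x}.
\]
The right side lies in $[0,\omega_n]$ and has mean at least $c_0\omega_n$. It is therefore at least $c_0\omega_n/2$ with probability at least $c_0/2$. It follows that $\omega_n=o(\sqrt n)$. Finally,
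\[
\E\big[|W|\one\{q(X)\le1/n\}\big]\le\sum_{l\ge0}\frac{\omega_{2^ln}}{2^ln}=o(n^{-1/2}),
\]
which gives \eqref{eq:iff} by monotonicity in $u$.
\end{proof}

\subsection{Proposition~\ref{prop:fail}}

\begin{proof}
Here $t\equiv1$ and $g=b$, so $\Lambda_n=\Lambda=1$ and $\theta_\star=0$.

\medskip\noindent\textbf{1. Condition (L).} The law $q$ has exponential tails, and $|g(x)|\le2x+3$. Since $e^{-4z}\le\{N_z+a(z)\}/(N_z+1)\le1$,
\[
|\hat g(x)|\le|g(x)|+8x+4+|D_n(x)|+|D_n(x+1)| .
\]
By Lemma~\ref{lem:slln}(b), $\sum_z\sup_n|D_n(z)|/(1+z^2)$ has finite mean, so it is finite almost surely. Dominated convergence then gives $\sum_z|D_n(z)|/(1+z^2)\to0$ almost surely. Thus (L) holds with $\gamma=2$, and $\limsup_nC_n$ is bounded by a deterministic constant.

\medskip\noindent\textbf{2. The linear term.} Let $h(0)=0$ and $h(z)=q(z-1)/q(z)$ for $z\ge1$. Then $\varphi=h-1$, with $h(z)=e^{2z+1}$ for odd $z$ and $h(z)\le1$ for even $z$. Since $\sum_i\varphi(X_i)=\sum_zh(z)\{N_z-nq(z)\}$,
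\begin{align*}
\E\Big|\sum_i\varphi(X_i)\Big|&\le\sum_zh(z)\min\big\{2nq(z),\sqrt{nq(z)}\big\}\\
&\le C\sqrt n+C\sum_z\min\{ne^{-z},\sqrt n\,e^{z/2}\}=O(n^{2/3}).
\end{align*}

\medskip\noindent\textbf{3. The remainder.} By \eqref{eq:up}, $\sum_x\rho(x)_+\le\sum_za(z)h(z)<\infty$. Fix $\epsilon\in(0,1)$. Let $y$ be the smallest odd integer with $nq(y)\le\epsilon$, and let $x=y-1$. For large $n$, with constants depending on $\epsilon$,
\[
e^{-6}\epsilon<nq(y)\le\epsilon,\qquad y=\tfrac13\log n+O(1),\qquad nq(x)\ge cn^{2/3}.
\]
With probability at least $1-\epsilon-o(1)$, both $N_y=0$ and $N_x\ge nq(x)/2$. On this event, \eqref{eq:down} gives
\[
\rho(x)\le N_x\{-4y-\log(nq(y)/2)+1\}\le-cn^{2/3}\log n .
\]
By \eqref{eq:dec} and Step 2, $n^{1/3}\hat\theta_n\le O_P(1)-c\log n$ on this event. As $\epsilon$ is arbitrary, $n^{1/3}\hat\theta_n\to-\infty$ in probability.

By Corollary~\ref{cor:suff}(c) and \eqref{eq:tv}, the endpoints of the credible interval are almost surely $\hat\theta_n+O((n\beta_n)^{-1/2})=\hat\theta_n+O(n^{-1/3})$. The probability that it contains $0$ therefore tends to zero.
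\end{proof}

\subsection{Theorem~\ref{thm:exact}}

\begin{proof}
Since $\theta_0$ is an interior point, $\E|T|^2<\infty$. Write
\[
\langle f\rangle=\sum_xw_n(x)f(x),\qquad \mathbb G_nf=\frac1{\sqrt n}\sum_i\{f(X_i)-\E f\},
\]
and let $Y(x)=\log\{N_x/(nq(x))\}$ on states of positive weight.

\medskip\noindent\textbf{1. The quadratic form.} With $h=\theta-\theta_0$, the term that is squared in $\tilde{\mathcal L}_n$ equals $h^\top\{T(y)-T(x)\}-\{Y(y)-Y(x)\}$. Up to a constant, $\frac12\tilde{\mathcal L}_n(\theta)=h^\top I_nh-2h^\top u_n$, where
\[
I_n=\langle1\rangle\langle TT^\top\rangle-\langle T\rangle\langle T\rangle^\top,\qquad
u_n=\langle1\rangle\langle TY\rangle-\langle T\rangle\langle Y\rangle .
\]
Let $\psi_n(s)=(1-\sqrt n/s)_+$, with $\psi_n(0)=0$. Then $\langle f\rangle=n^{-1}\sum_if(X_i)\psi_n(N_{X_i})$. By Lemma~\ref{lem:slln}(a), $\langle f\rangle\to\E f$ almost surely for integrable $f$. In particular $I_n\to I$.

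\medskip\noindent\textbf{2. The score.} We claim that $\sqrt n\langle fY\rangle=\mathbb G_nf+o_P(1)$ for $f\in L^2(q)$. Put $\lambda_x=nq(x)$. For $N\ge0$ and $\lambda>0$, with $0\log0=0$,
\[
0\le N\log\frac N\lambda-(N-\lambda)\le\frac{(N-\lambda)^2}\lambda,\qquad
|\psi_n(N)-\psi_n(\lambda)|\le\frac{|N-\lambda|}{\max\{N,\lambda\}} .
\]
The second bound holds because $1-\psi_n(s)$ is nonincreasing and at most one, while $s\{1-\psi_n(s)\}$ is nondecreasing. Thus
\[
\Delta_x:=\psi_n(N_x)N_x\log\frac{N_x}{\lambda_x}-\psi_n(\lambda_x)(N_x-\lambda_x)
\]
satisfies $|\Delta_x|\le2(N_x-\lambda_x)^2/\lambda_x$, and so $\E|\Delta_x|\le2$. With $f_n(x)=f(x)\psi_n(\lambda_x)$,
\[
\sqrt n\langle fY\rangle=\mathbb G_nf_n+\frac1{\sqrt n}\sum_xf(x)\Delta_x .
\]
Dominated convergence gives $f_n\to f$ in $L^2(q)$, so $\mathbb G_nf_n=\mathbb G_nf+o_P(1)$.

If $\lambda_x<\sqrt n/2$, then $\Delta_x=0$ unless $N_x>\sqrt n$. By Chebyshev's inequality and a union bound, the probability that this happens for any such $x$ is at most $4\PP\{q(X)<1/(2\sqrt n)\}\to0$. The other states contribute an expected absolute value of at most
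\[
\frac2{\sqrt n}\sum_{x:\,\lambda_x\ge\sqrt n/2}|f(x)|=2\,\E\Big[|f(X)|\,\frac{\one\{\sqrt n\,q(X)\ge1/2\}}{\sqrt n\,q(X)}\Big],
\]
which tends to zero by dominated convergence. This proves the claim. Taking $f=T$ and $f=1$ gives $\sqrt n\,u_n=\mathbb G_nT+o_P(1)$.

\medskip\noindent\textbf{3. The two posteriors.} The minimizer of $\tilde{\mathcal L}_n$ is $\theta_0+I_n^{-1}u_n=\theta_0+n^{-1/2}I^{-1}\mathbb G_nT+o_P(n^{-1/2})$. Apply Lemma~\ref{lem:gauss} with $s_n=n$ and $H_n=I_n$ along almost surely convergent subsequences. Shifting the center by $o_P(n^{-1/2})$ costs $o_P(1)$ in total variation, so
\begin{equation}\label{eq:last}
\big\|\tilde\pi_n-\N\big(\theta_0+n^{-1/2}I^{-1}\mathbb G_nT,\ (nI)^{-1}\big)\big\|_{\rm TV}\to0\quad\text{in probability}.
\end{equation}

The classical Bernstein--von Mises theorem (van der Vaart, 1998, Theorem 10.1) gives \eqref{eq:last} for the exact posterior under three conditions. The model must be differentiable in quadratic mean at $\theta_0$ with nonsingular information, the prior density must be continuous and positive there, and for each $\epsilon>0$ there must be uniformly consistent tests of $\theta_0$ against $|\theta-\theta_0|\ge\epsilon$. The first condition holds at interior points of an exponential family, with score $T-\E T$ and information $I$. The second is assumed.

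For the third, we may take $\epsilon$ so small that $B_\epsilon(\theta_0)$ is interior to $\Theta$. By compactness and strict convexity of $\log Z$, there is $\eta>0$ with $v^\top(\E_{\theta_0+\epsilon v}T-\E T)\ge2\eta$ for all unit vectors $v$. Reject when the sample mean $\bar T_n$ satisfies $|\bar T_n-\E T|>\eta$. The size of this test tends to zero. By Chebyshev's inequality, $\PP_{\theta_0+\epsilon v}\{v^\top(\bar T_n-\E T)>\eta\}\to1$ uniformly in $v$. Along the ray $\theta_0+sv$, the likelihood ratio is monotone in $v^\top\bar T_n$, so this probability is at least as large for every $s\ge\epsilon$. The tests are therefore uniformly consistent, and the triangle inequality completes the proof.
\end{proof}

\end{document}
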